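\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\Eminmax}{E_{\text{min-max}}}
\newcommand{\Emaxmin}{E_{\text{max-min}}}

\title{Why does Compositional Complexity Matter?\\
Short Proofs and a Correction: With Supplement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequence models often fail on compositional tasks. Ram, Klinger and Gray relate these failures to a measure of compositional complexity through two theorems, one on expressivity and one on systematic generalization. We give short, self-contained proofs, correcting the first statement. Its lower bound is false as printed. We prove it in the quantifier order that its authors describe in words, for classes closed under negation, and show that some added hypothesis is necessary. We then prove the generalization theorem in a stronger form, without algorithmic stability or any concentration bound beyond Markov's inequality. This removes a factor of $\sqrt N$ from its complexity term, where $N$ is the number of samples.
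\end{abstract}

\section{Introduction}
A compositional model builds its output for a sequence from representations of the parts. Benchmarks such as SCAN~\cite{scan} and COGS~\cite{cogs} show that learned models often mishandle new combinations of familiar parts. To study this, Ram {\em et al.}~\cite{rkg} describe a model by the graph of its computation, and measure its complexity by a weighted count of paths. Their Theorem~1 bounds the error of replacing an input-dependent graph by a fixed one. Their Theorem~2 bounds the generalization gap.

\paragraph{Our contributions.}
We treat both theorems, and take no lemma from~\cite{rkg} on trust.
\begin{itemize}
\item We show that the printed expressivity lower bound is false. We prove the upper bound and a corrected lower bound in a few lines each. The lower bound needs only one of the three original assumptions, together with closure under negation.
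\item We prove the generalization theorem by comparing each test input with one nearby training input. The resulting bound implies the original one.
\item As a separate addition, we construct a {\em single} function that is far from every function with a fixed graph. Neither of the two proofs above depends on this construction.
\end{itemize}

\section{Related Work}
The framework and both theorems are due to Ram {\em et al.}~\cite{rkg}, whose proofs are the only ones we know. Their expressivity proof sorts the tokens by influence and compares a reordering of all tokens with a change to one token. We keep the idea of their upper bound. For the lower bound, we use the standard comparison of $f$ with $-f$ from optimal recovery~\cite{tww}.

Their generalization proof finds a nearby training input with Hoeffding's inequality, deduces uniform stability, and invokes a theorem of Bousquet and Elisseeff~\cite{be}. We keep the nearby input but bound the test loss directly, as in nearest-neighbor analysis~\cite{ch} and the robustness method of Xu and Mannor~\cite{xm}. We also borrow from stability theory the device of inserting the test point into the training set.

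Propagating perturbations along the paths of a computation is classical~\cite{bauer,linn}. See Kang and Gong~\cite{kg} for compositional functions, and Luo {\em et al.}~\cite[Theorem 2.21]{luo} for neural networks. Our Lemma~\ref{lem} is the many-source form of~\cite[Lemma 1]{rkg}, and we claim no novelty for it.

\section{Defining Compositional Functions}\label{sec:defs}
We recall the setting of~\cite{rkg}. Inputs are sequences $X=(x_1,\dots,x_L)$ over a countable dictionary, and the latent space $\cH$ is a real normed space.

\begin{definition}
A {\bf cDAG} $G$ is a finite directed acyclic graph with sources $1,\dots,L$, an ordered list of $m$ sinks, and an ordered list $P(n)$ of parents at each node $n$. Take a span processor $g:\cH^k\to\cH$, a read-out $h:\cH^m\to\mathbb R$, and source values $z\in\cH^L$. Give each non-source node the value of $g$ on its parents' values, padding short lists with a constant. Write $F_G(z)$ for the value of $h$ on the sinks. With a token encoder $e$ and a cDAG $D(X)$ for each input, the {\bf compositional function} $f=(e,D,g,h)$ is
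\[
f(X)=F_{D(X)}\bigl(e(x_1,1),\dots,e(x_L,L)\bigr).
\]
It is {\bf input-agnostic} if $D$ is constant.
\end{definition}

Throughout, $e$ is fixed, $g$ is $c$-Lipschitz in each argument, and $h$ is $\gamma$-Lipschitz in each argument. We call the vectors $e(x,i)$ embeddings, and write $\Delta$ for the diameter of the set of all embeddings. A {\em relabeling} of a cDAG permutes its source indices.

\paragraph{Compositional complexity.}
The {\em locus of influence} of a node $n$ is $\delta_n=\sum_\pi c^{|\pi|}$, summed over all paths $\pi$ from $n$ to a sink. A sink has $\delta_n=1$.

\begin{definition}
A function is $(k,q,m,\bd,\bb)$-compositional if each of its cDAGs has in-degrees at most $k$, out-degrees at most $q$ and $m$ sinks, and each source $i$ satisfies $\delta_i\le\bd$ and $\delta_i/\sum_{j=1}^L\delta_j\le\bb$.
\end{definition}

\section{Guarantees for Compositional Functions}
Let $\cF$ be a class of $(k,q,m,\bd,\bb)$-compositional functions.

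\subsection{Expressivity}\label{sec:exp}
Let $f$ range over $\cF$, and let $\mathsf f$ range over its input-agnostic members, which we assume exist. The claim of~\cite[Theorems 1 and 3]{rkg} is
\begin{equation}\label{eq:printed}
C_l\,\bd\ \le\ \max_{f,X}\ \min_{\mathsf f}\ |f(X)-\mathsf f(X)|\ \le\ C_u\,\bd/\bb .
\end{equation}
It assumes that for each $\mathsf f$, with cDAG $\mathsf D$, some $f=(e,D,g,h)$ and $X$ satisfy the following.
\begin{itemize}
\item[(A1)] $D(X)$ is a relabeling of $\mathsf D$ other than $\mathsf D$.
\item[(A2)] $(e,\mathsf D,g,h)$ agrees with $\mathsf f$ at $X$.
\item[(A3)] A change of token at a most influential position $i$ gives an input $\tilde X$ with
$|f(X)-f(\tilde X)|=\kappa\,\delta_i\,\|e(x_i,i)-e(\tilde x_i,i)\|$, for a constant $\kappa>0$.
\end{itemize}
The original proof also uses two conventions, which we adopt for expressivity. First, in (A3) we have $\delta_i=\bd$, and the embedding moves by at least a constant $\rho>0$. Second, each cDAG satisfies
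\begin{equation}\label{eq:total}
\textstyle\sum_{i=1}^L\delta_i\le\bd/\bb .
\end{equation}
That proof uses equality in~\eqref{eq:total}, which holds when $\bd$ and $\bb$ are attained.

The lower bound in~\eqref{eq:printed} fails because $\mathsf f$ is chosen after $X$. Freezing the cDAG of $f$ at $D(X)$ gives error zero whenever $\cF$ contains the frozen function. There are two natural repairs:
\[
\Emaxmin=\sup_f\,\inf_{\mathsf f}\,\sup_X|f(X)-\mathsf f(X)|
\quad\le\quad
\Eminmax=\inf_{\mathsf f}\,\sup_{f,X}|f(X)-\mathsf f(X)| .
\]
The second is the order used in (A1)--(A3) and in the explanation following Theorem~1 of~\cite{rkg}. Changing the order is not enough, however.

\begin{example}\label{ex}
Take $L=4$, tokens $\{0,1\}$, $e(x,i)=x$, $g(u,v)=u+v$ and $h(u)=u$. Let $\cF$ allow each $D(X)$ to be any balanced binary tree on the four sources. Then $c=\gamma=\bd=1$ and $\bb=1/4$. Assumptions (A1)--(A3) and both conventions hold with $\kappa=\rho=1$. Yet every member computes $x_1+x_2+x_3+x_4$, so the error is zero in every quantifier order.
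\end{example}

The example also locates the faulty step in~\cite[Appendix C]{rkg}: changing several coordinates can move the output less than changing one.

We therefore require $\cF$ to be {\em closed under negation}, that is, under $h\mapsto-h$. An upper bound on $\Eminmax$ also needs a normalization, since adding constants to $h$ can make it infinite. Call $f$ {\em centered} if there is an embedding $o$ with $F_{D(X)}(o,\dots,o)=0$ for all $X$. If the cDAGs of $f$ are relabelings of one another, subtracting a constant from $h$ achieves this.

\begin{theorem}[condensed]\label{thm:exp}
If $\cF$ consists of centered functions, is closed under negation, and satisfies (A3), then
\[
\tfrac12\kappa\rho\,\bd\ \le\ \Eminmax\ \le\ 2\gamma\Delta\,\bd/\bb .
\]
\end{theorem}

The detailed version in Appendix~\ref{app:exp} also gives the original upper bound, without centering. The lower bound on $\Eminmax$ holds for any approximator, input-agnostic or not. The next result isolates the cost of a fixed cDAG, and uses none of (A1)--(A3).

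\begin{proposition}\label{prop}
Let $L\ge3$ and $k\ge2$. Suppose that every sequence in $\{\mathtt a,\mathtt b\}^L$ is an input, and that $e(\mathtt a,j)-e(\mathtt b,j)=w$ for all $j$, with $\rho=\|w\|>0$. Let $G$ be a cDAG with $\max_{1\le j\le L}\delta_j=\bd$, in which no source is a sink and every other node has $k$ distinct parents. There is a centered $f$, whose cDAGs arise from $G$ by relabeling and by reordering parent lists,\footnote{If two nodes receive the same parent list, we keep both; \cite{rkg} merges such nodes when indexing them. This cannot occur in a tree.} such that
\[
\sup_X|f(X)-\mathsf f(X)|\ \ge\ \gamma\rho\,\bd/4
\]
for every input-agnostic $(k,q,m,\bd,\bb)$-compositional $\mathsf f$.
\end{proposition}

The condition on $e$ covers absent, additive and concatenated positional encodings. Suppose that $\cF$ consists of all centered $(k,q,m,\bd,\bb)$-compositional functions obeying~\eqref{eq:total}, and that it admits such a $G$. Then both repairs of~\eqref{eq:printed} hold:
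\[
\gamma\rho\,\bd/4\ \le\ \Emaxmin\ \le\ \Eminmax\ \le\ 2\gamma\Delta\,\bd/\bb .
\]

\subsection{Systematic Generalization}
Now let $(k,q,m)=(2,1,1)$, with outputs in $[0,1]$. A learner knows $e$ and $D$, and fits $g$ and $h$ to $N$ independent samples, with error at most $\epsilon>0$ on each. Let $R$ and $R_N$ be its true and empirical risks under the absolute loss. The claim of~\cite[Theorem 4]{rkg}, the detailed form of their Theorem~2, is that with probability at least $1-\xi-\xi'$,
\begin{equation}\label{eq:oldgen}
|R-R_N|\le C_N\gamma\bd+(2NC_N\gamma\bd+1)\sqrt{\frac{2\log(2/\xi)}{N}} .
\end{equation}
Their proof chooses $C_N$ so that $C_N\gamma\bd\ge2(\epsilon+\gamma\bd r)$, where $r=r(N,\xi')$ is a nearest-neighbor radius. Appendix~\ref{app:gen} defines such a radius precisely and proves the following.

\begin{theorem}[condensed]\label{thm:gen}
Under the assumptions of~\cite[Theorem 4]{rkg}, with probability at least $1-\xi'$,
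\[
|R-R_N|\le3\epsilon+2\gamma\bd r+1/N .
\]
On the same event, \eqref{eq:oldgen} holds for every $\xi\in(0,1)$, with the same rule for choosing $C_N$.
\end{theorem}

\subsection{Discussion}
The original proof already shows that a model changes little between a test input and a nearby training input. Passing this fact through a stability theorem multiplies it by a factor of order $\sqrt N$. The direct argument is shorter and avoids this loss. If $\epsilon,r\to0$ at any rate, our bound tends to zero, whereas~\eqref{eq:oldgen} needs both to be $o(N^{-1/2})$.

\section{Conclusion}
Both guarantees follow from one sensitivity bound and elementary comparisons. The expressivity lower bound needs its quantifiers repaired and a condition on the class. The generalization bound needs no stability theory, and improves when that theory is removed.

\begin{thebibliography}{99}
\bibitem{bauer} F.~L. Bauer. Computational graphs and rounding error. {\em SIAM J. Numer. Anal.}, 11:87--96, 1974.
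\bibitem{be} O. Bousquet and A. Elisseeff. Algorithmic stability and generalization performance. {\em NIPS}, 2000.
\bibitem{ch} T. Cover and P. Hart. Nearest neighbor pattern classification. {\em IEEE Trans. Inf. Theory}, 13:21--27, 1967.
\bibitem{kg} W. Kang and Q. Gong. Neural network approximations of compositional functions with applications to dynamical systems. arXiv:2012.01698, 2020.
\bibitem{cogs} N. Kim and T. Linzen. COGS: A compositional generalization challenge based on semantic interpretation. {\em EMNLP}, 2020.
\bibitem{scan} B. Lake and M. Baroni. Generalization without systematicity: On the compositional skills of sequence-to-sequence recurrent networks. {\em ICML}, 2018.
\bibitem{linn} S. Linnainmaa. Taylor expansion of the accumulated rounding error. {\em BIT}, 16:146--160, 1976.
\bibitem{luo} R. Luo, J. McDermott and C. O'Riordan. Lipschitz continuity in deep learning: A systematic review of theoretical foundations, estimation methods, regularization approaches, and certifiable robustness. arXiv:2607.16329, 2026.
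\bibitem{rkg} P. Ram, T. Klinger and A.~G. Gray. What makes models compositional? A theoretical view. {\em IJCAI}, 4824--4832, 2024. Numbering refers to the version with supplement, arXiv:2405.02350.
\bibitem{tww} J.~F. Traub, G.~W. Wasilkowski and H. Wo\'zniakowski. {\em Information-Based Complexity}. Academic Press, 1988.
\bibitem{xm} H. Xu and S. Mannor. Robustness and generalization. {\em Machine Learning}, 86:391--423, 2012.
\end{thebibliography}

\appendix
\section{Technical Details for \S\ref{sec:defs}}
Suppose that real numbers satisfy $t_n=u_n+c\sum_{p\in P(n)}t_p$ at every node of a cDAG. When we expand this recursion, $u_n$ appears once for each path $\pi$ from $n$ to a sink, with coefficient $c^{|\pi|}$. Hence
\begin{equation}\label{eq:path}
\sum_{n\text{ a sink}}t_n=\sum_n\delta_nu_n .
\end{equation}

\begin{lemma}\label{lem}
For all $z,z'\in\cH^L$, we have $|F_G(z)-F_G(z')|\le\gamma\sum_{i=1}^L\delta_i\|z_i-z_i'\|$.
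\end{lemma}
\begin{proof}
Take $u_i=\|z_i-z_i'\|$ at the sources and $u_n=0$ elsewhere. By induction, changing the arguments of $g$ one at a time, the two values at node $n$ are within $t_n$ of each other. Apply $h$ and use~\eqref{eq:path}.
\end{proof}

\section{Technical Details for Theorem~\ref{thm:exp}}\label{app:exp}
\subsection{The upper and lower bounds}
\begin{theorem}
Under the conventions of \S\ref{sec:exp}, the following hold.
\begin{itemize}
\item[(a)] If $f=(e,D,g,h)\in\cF$ and $D(X)$ is a relabeling of $\mathsf D$, then $\mathsf f=(e,\mathsf D,g,h)$ satisfies $|f(X)-\mathsf f(X)|\le\gamma\Delta\,\bd/\bb$.
\item[(b)] If $f,\mathsf f\in\cF$ are centered, then $|f(X)-\mathsf f(X)|\le2\gamma\Delta\,\bd/\bb$ for all $X$.
\item[(c)] If $\cF$ is closed under negation and some member satisfies (A3), then every $\mathsf f$ has error at least $\kappa\rho\,\bd/2$ against some member of $\cF$ at some input.
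\end{itemize}
\end{theorem}
Part (a) is the upper bound of~\cite{rkg}. Parts (b) and (c) give Theorem~\ref{thm:exp}.

\begin{proof}
Let $G$ be any cDAG of a member of $\cF$. By Lemma~\ref{lem} and~\eqref{eq:total}, any two vectors $z,z'$ of embeddings satisfy
\[
|F_G(z)-F_G(z')|\le\gamma\Delta\,\bd/\bb .
\]
Take $G=D(X)$, and let $z$ encode $X$. For (a), let $z'$ be the permutation of $z$ given by the relabeling. For (b), take $z'=(o,\dots,o)$. This gives $|f(X)|\le\gamma\Delta\,\bd/\bb$, and the same holds for $\mathsf f$.

For (c), assumption (A3) gives $|f(X)-f(\tilde X)|\ge\kappa\rho\,\bd$. So $|f(Y)|\ge\kappa\rho\,\bd/2$ for some $Y\in\{X,\tilde X\}$. The number $\mathsf f(Y)$ is at least this far from one of $f(Y)$ and $-f(Y)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
\begin{proof}
By Lemma~\ref{lem}, changing one $\mathtt a$ to $\mathtt b$ moves $\mathsf f$ by at most $\gamma\rho\,\bd$. We build an $f$ that moves by at least $\frac32\gamma\rho\,\bd$ under one such change. The errors at the two inputs then sum to at least $\gamma\rho\,\bd/2$, as required.

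Choose a linear functional $\lambda$ of norm one with $\lambda(w)=\rho$, and a position $i$ minimizing $\lambda(e(\mathtt a,i))$. Relabel $G$ so that $\delta_i=\bd$. Put $o=e(\mathtt a,i)$ and $s(v)=\lambda(v-o)$. Then $s(e(\mathtt a,j))\ge0$ and $s(e(\mathtt b,j))\ge-\rho$ for all $j$, with equality in both at $j=i$. Define
\[
g(v)=o+c\bigl(k\rho+|s(v_1)|+s(v_2)+\dots+s(v_k)\bigr)\frac w\rho,
\qquad
h(v)=\gamma\sum_{l=1}^m s(v_l)-\gamma ck\rho\sum_n\delta_n .
\]
Here and below, $n$ ranges over non-source nodes. These maps have the required Lipschitz constants.

If $s\ge-\rho$ at all sources, then $s\ge0$ at all other nodes, by induction. Let $\nu_n$ be the negative part of $s$ at the first parent of $n$. Since $|t|=t+2\max(-t,0)$, we may apply~\eqref{eq:path} to the values of $s$, with $u_n=ck\rho+2c\nu_n$. For every ordering of the parent lists, the output is therefore
\begin{equation}\label{eq:out}
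\gamma\sum_{l=1}^L\delta_l\,s(z_l)+2\gamma c\sum_n\delta_n\nu_n .
\end{equation}
This vanishes at $z=(o,\dots,o)$, so $f$ will be centered.

For $j\ne i$, let $\omega_j$ be the sum of $c\delta_n$ over the nodes with parent set $\{i,j\}$. The influence of a source is the sum of $c\delta_n$ over its children. Hence $\omega_j\le\delta_j$ and $\sum_{j\ne i}\omega_j\le\bd$. As $L\ge3$, we can fix $j$ with $\omega_j\le\bd/2$.

Let $X$ have $\mathtt b$ at $i$, and let $X'$ have $\mathtt b$ at $i$ and $j$, with $\mathtt a$ elsewhere in both. In $D(X)$, list $i$ first at each of its children. The second term of~\eqref{eq:out} is then $2\gamma\rho\,\bd$. In $D(X')$, list a parent outside $\{i,j\}$ first whenever there is one. The second term is then at most $2\gamma\rho\,\omega_j$. Use $G$ on all other inputs. The first term of~\eqref{eq:out} drops by $\gamma\rho\,\delta_j$ from $X$ to $X'$, so
\[
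f(X)-f(X')\ge\gamma\rho\,(\delta_j+2\bd-2\omega_j)\ge\gamma\rho\,(2\bd-\omega_j)\ge\tfrac32\gamma\rho\,\bd .\qedhere
\]
\end{proof}

\section{Technical Details for Theorem~\ref{thm:gen}}\label{app:gen}
We recall the parts of the setup of~\cite[Appendix D]{rkg} that we need. Inputs range over the support of a distribution $\cP$, and have labels $f(X)\in[0,1]$. Each $D(X)$ is a binary tree with two marked nodes $\mathbf N_a,\mathbf N_b$ that have a common child. The subtrees computing these two nodes are the {\em parts} of $X$. Replace each part by a single blank source. We call the resulting tree, with its remaining tokens and their positions, the {\em context} of $X$.

From any training set $T$ of $N$ labeled inputs, the learner returns a $[0,1]$-valued function $\hat f_T=(e,D,\hat g_T,\hat h_T)\in\cF$. The actual training set is $S\sim\cP^N$. We write $R=\mathbb E_X|f(X)-\hat f_S(X)|$, and $R_N$ for the corresponding average over $S$.

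\begin{assumption}[Known contexts]\label{as:cover}
The context of every input occurs in $S$.
\end{assumption}
\begin{assumption}[Small training error]\label{as:fit}
For every $T$ and every $X\in T$, we have $|f(X)-\hat f_T(X)|\le\epsilon$.
\end{assumption}
These are Assumptions 1(iii) and 2 of~\cite{rkg}, where the latter is likewise applied to modified training sets. We do not need their Assumptions 1(i) and 1(ii).

\begin{definition}[Nearest-neighbor radius]
For $X,X'$ with the same context, let
\[
d(X,X')=\sup_T\bigl(\|v_a-v_a'\|+\|v_b-v_b'\|\bigr),
\]
where $v_a,v_b$ and $v_a',v_b'$ are the values of their marked nodes under $\hat g_T$. Let $B_r(X)$ be the set of such $X'$ with $d(X,X')\le r$. Fix any $r=r(N,\xi')$ such that each $B_r(X)$ either has probability at least $\log(N/\xi')/N$ or contains all inputs with the context of $X$.
\end{definition}

The radius in~\cite{rkg} depends implicitly on the test input and the learned processor. We have made it uniform in both, as their uniform stability argument also requires. Their balls have probability $(1+\sqrt{Nt})/N$, where $t=\log(1/\xi')$. Ours need only $(t+\log N)/N$. This is no larger when $1\le t\le N/4$, since then $t\le\sqrt{Nt}/2$ and $\log N\le1+\sqrt{Nt}/2$. A finite radius exists whenever $d$ is bounded. If none exists, \eqref{eq:oldgen} still holds trivially with $C_N=1/(\gamma\bd)$.

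As in their proof, we take $c\ge1$. For $c<1$, the argument below works once $d$ is multiplied by $c^l/\bd$, where $l$ is the distance from the marked nodes to the sink.

\begin{theorem}
Let $\xi'\in(0,1)$, and suppose that Assumption~\ref{as:fit} holds. Outside an event of probability at most $\xi'$, every $S$ satisfying Assumption~\ref{as:cover} has
\begin{equation}\label{eq:newgen}
|R-R_N|\le3\epsilon+2\gamma\bd r+1/N .
\end{equation}
This implies~\eqref{eq:oldgen} for all $\xi\in(0,1)$ whenever $C_N\gamma\bd\ge2(\epsilon+\gamma\bd r)$.
\end{theorem}

\begin{proof}
Losses lie in $[0,1]$, so we may assume $N\ge2$.

Let $X'\in B_r(X)$. In their common context, the two inputs differ only at the two blank sources. Each of these has influence at most $\bd$, because its path to the sink is a final segment of the path from an original source. Lemma~\ref{lem}, applied to the context, gives
\[
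|\hat f_T(X)-\hat f_T(X')|\le\gamma\bd r\qquad\text{for every }T .
\]
Suppose also that $X'\in S$. Choose any training set $T$ containing both $X$ and $X'$, and consider the list
\[
f(X),\quad \hat f_T(X),\quad \hat f_T(X'),\quad f(X'),\quad \hat f_S(X'),\quad \hat f_S(X).
\]
Consecutive entries differ by at most $\epsilon$, $\gamma\bd r$, $\epsilon$, $\epsilon$ and $\gamma\bd r$. So the loss at $X$ is at most $3\epsilon+2\gamma\bd r$ whenever $S$ meets $B_r(X)$.

Let $M$ be the $\cP$-mass of the inputs whose ball has probability at least $\log(N/\xi')/N$ but is missed by $S$. Each such ball is missed with probability at most $e^{-\log(N/\xi')}=\xi'/N$. Thus $\mathbb E M\le\xi'/N$, and Markov's inequality gives $M\le1/N$ with probability at least $1-\xi'$. By Assumption~\ref{as:cover}, $S$ meets all balls of smaller probability. Hence $0\le R\le3\epsilon+2\gamma\bd r+1/N$. Since $0\le R_N\le\epsilon$, this proves~\eqref{eq:newgen}.

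Finally, $2\log(2/\xi)>1$. The right side of~\eqref{eq:oldgen} is therefore at least $3C_N\gamma\bd+1/N$, which is at least the right side of~\eqref{eq:newgen}.
\end{proof}

The condensed Theorem~2 of~\cite{rkg} omits the ``$+1$'' in~\eqref{eq:oldgen}. It follows in the same way after increasing $C_N$ by $1/(N\gamma\bd)$.

\end{document}
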